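# Approximation Schemes for Partitioning Sparse Uniform Hypergraphs without Small Dense Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods partition a hypergraph by collapsing or unfolding its affinity tensor into a matrix, and their guarantees depend on that matrix. This paper gives worst-case guarantees from a condition on the tensor itself. Consider a weighted $m$-uniform hypergraph on $n$ vertices in which vertex sets of densities $\alpha_1,\dots,\alpha_m$ span at most a fraction $C(\alpha_1\cdots\alpha_m)^\theta$ of the total weight, for constants $C$ and $\theta>1/2$. Such hypergraphs exist with only $n^{m/2+\delta}$ edges. For fixed $m$, a fixed number of parts and any fixed $\varepsilon,\eta>0$, we show that every average of bounded payoffs on the edges can be maximized within additive error $\varepsilon$ in randomized time $2^{O(n^\eta)}$. The time is polynomial if the affinity tensor is within relative operator-norm error $n^{-\delta}$ of a tensor whose entries are at most a constant times the average affinity. Under the same conditions, normalized associativity and its tensor trace relaxation can be maximized within a factor $1-\varepsilon$. The exponent is sharp: at $\theta=1/2$, approximating general payoffs is NP-hard.

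## 1. Introduction

Ghoshdastidar & Dukkipati (2015) observed that many higher-order clustering methods share one objective. It rewards a cluster $S$ by its internal weight divided by $|S|^{m/2}$, and it relaxes to maximizing the trace of the affinity tensor over orthonormal frames. Their algorithm averages the tensor down to a matrix, and is consistent under a planted model. This leaves open when the higher-order problem itself can be solved.

For graphs there is a good answer. If small sets expand well, the graph has few large eigenvalues (Arora et al., 2010), and partitioning problems on such graphs can be solved approximately (Barak et al., 2011). For $m\ge3$ the corresponding eigenvalues are NP-hard to compute (Hillar & Lim, 2013). Existing algorithms for sparse hypergraphs therefore assume randomness, expansion of associated matrices, or an efficient certificate of expansion. To our knowledge, no approximation scheme was known even for 3-uniform hypergraphs whose second eigenvalue, in the sense of Friedman & Wigderson (1995), is polynomially smaller than the first.

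We show that a bound on the weight of small blocks suffices, as soon as its exponent exceeds the one in normalized associativity. For a fixed order and number of parts, it gives an additive approximation scheme running in time $2^{O(n^\eta)}$ for every $\eta>0$. The payoffs may differ from edge to edge and may be chosen adversarially, so this covers every constraint satisfaction problem over a fixed alphabet. Our second result is a polynomial-time scheme under an additional regularity condition. Both conditions follow from a polynomial gap in the tensor operator norm.

The proof reduces the tensor to matrices by gluing edges into a large tree. The main step shows that the leaves can be split into two groups, each nearly independent of the root.

## 2. Partitioning Uniform Hypergraphs

Let $\mathcal V$ be a set of $n$ vertices. The affinity tensor $\mathbf W$ of an $m$-uniform hypergraph is symmetric, nonnegative, and zero on tuples with a repeated vertex. Write $\mathrm{Assoc}(S)$ for the sum of its entries over $S^m$. Then $\mu=\mathbf W/\mathrm{Assoc}(\mathcal V)$ is a probability distribution on tuples $e=(e_1,\dots,e_m)$ of distinct vertices. Our main theorem applies to any such distribution, symmetric or not.

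Give every tuple a payoff $\phi_e:[k]^m\to[0,1]$. The value of a labeling $\sigma:\mathcal V\to[k]$ is
$$\mathrm{val}(\sigma)=\mathsf E_{e\sim\mu}\,\phi_e\big(\sigma(e_1),\dots,\sigma(e_m)\big).\tag{1}$$
Let $\mathrm{freq}(\sigma)$ be the vector of label frequencies. For an attainable frequency vector $\beta$, let $\mathrm{OPT}(\beta)$ be the largest value subject to $\mathrm{freq}(\sigma)=\beta$. There are polynomially many choices of $\beta$, so the unconstrained problem reduces to this one.

### 2.1. Normalized Associativity and Small Blocks

The two objectives of Ghoshdastidar & Dukkipati (2015) are
$$\max_{\mathcal V_1,\dots,\mathcal V_k\text{ disjoint}}\ \sum_{j=1}^k\frac{\mathrm{Assoc}(\mathcal V_j)}{|\mathcal V_j|^{m/2}},\qquad\quad \max_{Z^TZ=I}\ \sum_{j=1}^k\mathbf W(z_j,\dots,z_j).\tag{2}$$
Here empty clusters contribute zero, and $z_j$ is the $j$th column of $Z\in\mathbb R^{n\times k}$.

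**Definition 1.** The distribution $\mu$ is *$(\theta,C)$-diffuse* if there is a probability distribution $\pi$ on $\mathcal V$ such that
$$\mu(S_1\times\dots\times S_m)\le C\prod_i\pi(S_i)^\theta\qquad\text{for all }S_1,\dots,S_m\subseteq\mathcal V.$$
It is *$(\delta,C)$-upper regular* if there is a $\pi$ such that the left side is always at most $C\prod_i\pi(S_i)+n^{-\delta}$.

For uniform $\pi$ and $\theta>1/2$, diffuseness implies that very small clusters have negligible normalized associativity compared with $\mathcal V$. Large clusters are still allowed. Other choices of $\pi$ accommodate irregular degrees, and the algorithm does not need to know $\pi$.

### 2.2. Related Conditions in Tensor Algebra

The operator norm $\|\mathcal E\|_{op}$ is the maximum of $|\mathcal E(x_1,\dots,x_m)|$ over unit vectors.

**Proposition 2.** *Let $0<\delta\le m/2$. Suppose $\mathbf W=\mathcal W+\mathcal E$, where all entries of $\mathcal W$ are at most $C\,\mathrm{Assoc}(\mathcal V)/n^m$ and $\|\mathcal E\|_{op}\le n^{-\delta}\mathrm{Assoc}(\mathcal V)/n^{m/2}$. Then $\mu$ is $(\frac12+\frac\delta m,C+1)$-diffuse and $(\delta,C)$-upper regular, with uniform $\pi$.*

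*Proof.* Put $\alpha_i=|S_i|/n$ and evaluate $\mathbf W$ on indicator vectors. This gives
$$\mu(S_1\times\dots\times S_m)\le C\prod_i\alpha_i+n^{-\delta}\prod_i\alpha_i^{1/2}.\tag{3}$$
Both claims follow, since $n^{-\delta}\le\prod_i\alpha_i^{\delta/m}$ for nonempty sets. ∎

When $\mathcal W$ is the constant tensor of average affinity, $\|\mathcal E\|_{op}$ is the second eigenvalue of Friedman & Wigderson (1995).

## 3. Relation with Existing Methods

**Clique averaging.** Ghoshdastidar & Dukkipati (2015) also measure noise by $\|\mathcal E\|_{op}$. Their analysis needs an eigen-gap in the averaged matrix, which can lose all information about the partition (Example 2 below).

**Dense instances and flattenings.** Approximation schemes are classical for hypergraphs with $\Omega(n^m)$ edges (Arora et al., 1995; Frieze & Kannan, 1999). Coja-Oghlan et al. (2010) and Karageorgos & Brazitikos (2016) treat sparse tensors by imposing boundedness on a matrix flattening. For $m=3$ this requires $\Omega(n^2)$ edges. Definition 1 only constrains products of vertex sets, and permits $n^{3/2+\delta}$ edges.

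**Spectral and certified expansion.** Alev et al. (2019) handle high-dimensional expanders, and more generally hypergraphs whose swap walks have few large singular values. Anderson et al. (2026) handle hypergraphs whose expansion has a low-degree sum-of-squares certificate. We assume neither. In return, our algorithm does not certify its hypothesis. No novelty is claimed for $m=2$.

**Random instances.** The density $n^{m/2}$ is where efficient refutation begins for random constraints (Allen et al., 2015), and for arbitrary hypergraphs with random signs (Guruswami et al., 2022). Our theorem reaches the same exponent with no randomness in the hypergraph or the payoffs, at the price of a factor $n^\delta$.

**Sources of the techniques.** Splitting variables into two groups, each independent of a given one, is the notion of complexity one of Green & Tao (2010). Our splitting uses spatial coupling, introduced for error-correcting codes and analyzed by Kudekar et al. (2011). The proof of Lemma 8 adapts the potential method of Kumar et al. (2014). Lemma 7 is a form of the duality between Brascamp–Lieb and entropy inequalities (Carlen & Cordero-Erausquin, 2009), and Lemma 11 is a regularity argument in the style of Frieze & Kannan (1999). Enumerating sampled averages of matrices follows Brandão & Harrow (2015).

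## 4. Higher-order Partitioning Algorithm

Running times omit a polynomial factor in the input length. Linear algebra and convex programs are solved to exponentially small error, which we ignore. We assume that $n$ exceeds a constant depending on the fixed parameters, since smaller instances of (1) can be solved exhaustively. Logarithms are natural.

### 4.1. The Proposed Method

For a function $b$ from tuples to $[-1,1]$, write
$$T_b(f_1,\dots,f_m)=\mathsf E_{e\sim\mu}\Big[b(e)\prod_if_i(e_i)\Big].$$

**Definition 3 (Spectral test).** A *test of width $R$* is a distribution $\lambda$ on $\mathcal V$ together with matrices $(M_x)_{x\in\mathcal V}$ of spectral norm at most $R$. Put $M(f)=\mathsf E_{x\sim\lambda}f(x)M_x$. A list of tests *$(\varepsilon_1,c)$-controls mode $i$ of $b$* if, for all $f_1,\dots,f_m:\mathcal V\to[-1,1]$,
$$|T_b(f_1,\dots,f_m)|\ge\varepsilon_1\quad\Longrightarrow\quad\|M(f_i)\|\ge c\ \text{ for some test in the list.}$$

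Lemma 12 constructs a constant number of such tests, with a constant $c>0$. It also specifies $R$.

---
**Algorithm 1** Partitioning by spectral tests

**input** $\mu$, payoffs $\phi_e$, frequencies $\beta$, accuracy $\varepsilon$.

1. Put $\varepsilon_1=\varepsilon/(2mk^m)$. For every $\mathbf l\in[k]^m$ and $i\in[m]$, compute tests that $(\varepsilon_1,c)$-control mode $i$ of $b(e)=\phi_e(\mathbf l)$.
2. For each test, draw $s=O(R^2\log n)$ independent vertices $x_1,\dots,x_s$ from its distribution.
3. For every labeling $\hat\sigma$ of the sampled vertices, look for functions $y_1,\dots,y_k\ge0$ on $\mathcal V$ that sum to $1$, have means $\beta_1,\dots,\beta_k$, and satisfy
$$\Big\|M(y_l)-\frac1s\sum_{j=1}^s\mathbf 1_{\{\hat\sigma(x_j)=l\}}M_{x_j}\Big\|\le\frac c3\qquad\text{for every test and label } l.$$
4. Round each solution by the method of conditional expectations, applied to $\mathrm{val}(\sigma)-2\varepsilon^{-2}\|\mathrm{freq}(\sigma)-\beta\|_2^2$.

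**output** The labeling for which the quantity in Step 4 is largest.

---

### 4.2. Guarantees for Algorithm 1

We first give three settings covered by Definition 1.

**Example 1.** Let edges appear independently, each with probability between $\rho/C$ and $\rho$, where $\rho\ge n^{-m/2+\delta}$. With high probability (3) holds, with a larger constant and with $\delta/3$ in place of $\delta$ (Appendix A.7). This includes planted partition models with comparable edge probabilities.

**Example 2.** Let $\mathbf W=\rho(1_n^{\otimes m}+z^{\otimes m})+\mathcal E$ be an affinity tensor, where $m\ge3$, $z\in\{\pm1\}^n$ is balanced, and $\mathcal E$ is arbitrary with $\|\mathcal E\|_{op}\le\rho n^{m/2-\delta}$. Clique averaging annihilates $z^{\otimes m}$. Proposition 2 still applies, with any smaller $\delta$. For a sign vector $z'$,
$$\frac{\mathbf W(z',\dots,z')}{\rho n^m}=\Big(\frac{\langle z',1_n\rangle}n\Big)^m+\Big(\frac{\langle z',z\rangle}n\Big)^m+O(n^{-\delta}).$$
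Hence a nearly balanced near-maximizer recovers $\pm z$ on nearly all vertices.

**Example 3.** Take any unweighted hypergraph with at least $n^{m/2+\delta}$ edges, and put $\theta=\frac12+\frac\delta{2m}$. Choose a block $S_1\times\dots\times S_m$ that maximizes its weight divided by $\prod_i|S_i|^\theta$. It has weight at least $n^{\delta/2}$. By maximality, $\mu$ conditioned on it is $(\theta,m^m)$-diffuse, with $\pi$ the average of the uniform distributions on the $S_i$.

**Theorem 4.** *Fix $m\ge2$, $k\ge1$, $\theta\in(\frac12,1]$ and $\varepsilon\in(0,1)$. In each case below, with probability at least $0.9$, Algorithm 1 returns a labeling $\sigma$ such that*
$$\mathrm{val}(\sigma)\ge\mathrm{OPT}(\beta)-\varepsilon,\qquad\|\mathrm{freq}(\sigma)-\beta\|_2\le\varepsilon.$$

*(a) For every $\eta>0$ there is $\kappa>0$ such that this is achieved in time $2^{O(n^\eta)}$ whenever $\mu$ is $(\theta,n^\kappa)$-diffuse.*

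*(b) For all fixed $C,\delta>0$, it is achieved in polynomial time whenever $\mu$ is $(\theta,C)$-diffuse and $(\delta,C)$-upper regular.*

By Proposition 2, part (b) covers every hypergraph with a polynomially small relative second eigenvalue. The objectives in (2) inherit the guarantee.

**Corollary 5.** *Fix $m,k,C$, $\theta>1/2$ and $\varepsilon,\eta>0$, and let $n$ be sufficiently large. If $\mu$ is $(\theta,C)$-diffuse with uniform $\pi$, both problems in (2) can be solved within a factor $1-\varepsilon$ in randomized time $2^{O(n^\eta)}$. The time is polynomial if $\mu$ is also $(\delta,C)$-upper regular for a fixed $\delta>0$.*

The exponent in normalized associativity is exactly where Theorem 4 stops.

**Proposition 6.** *For every $m\ge2$ there is $\varepsilon>0$ such that maximizing (1) within $\varepsilon$ is NP-hard, even when $k=2$ and $\mu$ is symmetric and $(\frac12,2)$-diffuse with uniform $\pi$.*

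Thus Theorem 4(a) cannot extend to $\theta=1/2$ unless the randomized exponential time hypothesis fails.

### 4.3. Proof of Theorem 4

We state the technical lemmas and derive the theorem from them. Lemmas 7–11 are proved in the appendix. The first one turns diffuseness into an inequality for mutual information.

**Lemma 7.** *Let $\mu$ be $(\theta,C)$-diffuse with $\theta\le1$, and let $e\sim\mu(\cdot\mid P)$ for a set $P$ of positive measure. Every finitely valued $U$ jointly distributed with $e$ satisfies*
$$\theta\sum_{i=1}^mI(e_i;U)\le I(e;U)+\xi,\tag{4}$$
*where $\xi=\log(C/\mu(P))+O(m\log\log n)$.*

We next describe the trees. A *branch of type $i$* consists of a *leg* of type $i$, called its root, with either nothing below it or one *node* below it. Under that node hangs one branch of each type $j\ne i$. Legs with nothing below them are *leaves*. The depth of a leg is the number of nodes above it. In the *full branch of depth $d$*, all leaves have depth $d$.

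A distribution $\nu$ on tuples, with marginals $\nu_i$, defines a random *configuration*. The root receives a vertex $X\sim\nu_i$. A node $v$ below a leg of type $j$ carrying $x$ receives a fresh tuple $e_v\sim\nu(\cdot\mid e_j=x)$, and passes its other coordinates to the legs below it. Write $X_\ell$ for the vertex on leg $\ell$, and $X_A$ for those on a set $A$ of legs.

If there is at least one node, a consistent configuration has probability $\prod_v\nu(e_v)/\prod_\ell\nu_{\mathrm{type}(\ell)}(X_\ell)$, where $\ell$ ranges over legs joining two nodes. The law is therefore unchanged if the tree is rerooted at a leaf. The two sides of any leg are independent given its vertex.

The following lemma is the key step. It is the only place where Theorem 4 uses $\theta>1/2$.

**Lemma 8.** *Suppose $e\sim\nu$ satisfies (4) for all $U$, with $\theta>1/2$. Let $L$ be a positive multiple of $4$. The leaves of the full branch of depth $L^2$, of any type, can be split into sets $A,B$ with*
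$$I(X;X_A)+I(X;X_B)\le\frac{O(m^2/L)\log n+4\xi}{2\theta-1}.$$

The two groups together may well determine $X$. To bound their separate dependence pointwise, define the likelihood ratio
$$\Lambda_A(x,u)=\frac{\mathsf P(X=x,\,X_A=u)}{\mathsf P(X=x)\,\mathsf P(X_A=u)},$$
taken to be zero when the denominator vanishes. Abbreviate $\Lambda_A=\Lambda_A(X,X_A)$. Let $\mathsf P_P$ and $\mathsf E_P$ refer to configurations drawn with $\nu=\mu(\cdot\mid P)$.

**Lemma 9.** *In either case of Theorem 4, with $\kappa$ small enough in case (a), there is a depth $D\ge2$, depending only on $m,\theta$ and on $\eta$ or $\delta$, with the following property. Fix $p_0>0$ and let $n$ be large. Whenever $\mu(P)\ge p_0$, the leaves of the full branch of depth $D$ can be split into $A,B$ so that*
$$\mathsf P_P(\Lambda_A\le R\text{ and }\Lambda_B\le R)\ge\tfrac12.$$
*Here $R=n^{\eta/3}$ in case (a), and $R$ is a constant depending on $m,C,p_0$ in case (b).*

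Given $b,f_1,\dots,f_m$ bounded by $1$, define the weight of a configuration on a branch of type $1$ as
$$\Omega=f_1(X)\prod_{\text{nodes }v}b(e_v)\prod_{\text{leaves }\ell}f_{\mathrm{type}(\ell)}(X_\ell).$$

**Lemma 10.** *For every $D\ge2$ there are a branch $\mathcal T$ of type $1$, with no leaf of depth less than $D$, and an even integer $q\ge2$, such that for all $\nu,b,f_1,\dots,f_m$,*
$$\mathsf E\,\Omega\ge\Big(\mathsf E_{e\sim\nu}\,b(e)\prod_if_i(e_i)\Big)^q.$$

We would like to restrict this expectation to the event in Lemma 9. Since $\Omega$ has both signs, the restriction could destroy it. The next lemma shows that this does not happen on average over a suitable partition of the edges. The candidate partitions do not depend on the unknown functions.

**Lemma 11.** *For every such $\mathcal T$ and every $\gamma>0$ there is $K=K(\mathcal T,\gamma)$ with the following property. Assign to each nonempty $P\subseteq\operatorname{supp}\mu$ a function $G_P$ from configurations to $[0,1]$. Then there are at most $K$ partitions of $\operatorname{supp}\mu$, each with at most $K$ cells, such that for all $b,f_1,\dots,f_m$ bounded by $1$, one of these partitions $\mathcal P$ satisfies*
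$$\sum_{P\in\mathcal P}\mu(P)\,\big|\mathsf E_P[G_P\Omega]-\mathsf E_P[G_P]\,\mathsf E_P[\Omega]\big|\le\gamma.$$
*If $G_P$ can be computed from $P$ in polynomial time, so can the partitions.*

**Lemma 12.** *In either case of Theorem 4, for every fixed $\varepsilon_1>0$ there is a constant $c>0$ such that, given $b$ and $i$, one can compute in polynomial time $O(1)$ tests that $(\varepsilon_1,c)$-control mode $i$ of $b$. Their width is $n^{\eta/3}$ in case (a) and $O(1)$ in case (b).*

*Proof.* Take $i=1$ without loss of generality. Choose the constants in this order: $D$ from Lemma 9, then $\mathcal T$ and $q$ from Lemma 10, then $\gamma=\varepsilon_1^q/6$, then $K$ from Lemma 11, then $p_0=\gamma/K$, and finally $R$ from Lemma 9.

For a set $P$, choose the splitting $A,B$ of the depth-$D$ legs that maximizes the probability in Lemma 9. Let $G_P$ be the indicator of that event. There are constantly many splittings and polynomially many configurations, so this takes polynomial time.

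Each cell $P$ produced by Lemma 11 gives a test. Its distribution is the law of $X$ under $\mathsf P_P$. Its matrix $M_x$ represents, in orthonormal bases of $L^2(X_A)$ and $L^2(X_B)$, the bilinear form
$$M_x(h,h')=\mathsf E_P\Big[G_P\,h(X_A)\,h'(X_B)\prod_{v\text{ above depth }D}b(e_v)\ \Big|\ X=x\Big].$$
Put $M_x=0$ outside the support of $X$. We have
$$\mathsf E_P[G_Ph(X_A)^2\mid X=x]\le R\,\mathsf E_P[h(X_A)^2],$$
and likewise for $B$. Cauchy–Schwarz gives $\|M_x\|\le R$.

The function $G_P$ does not depend on the nodes below depth $D$. Averaging over those nodes leaves a function bounded by $1$ on each depth-$D$ leg. Hence $\mathsf E_P[G_P\Omega]=M(f_1)(h,h')$ for some $h,h'$ bounded by $1$, and so $\|M(f_1)\|\ge\mathsf E_P[G_P\Omega]$.

Suppose $|T_b(f_1,\dots,f_m)|\ge\varepsilon_1$, and let $\mathcal P$ be the partition given by Lemma 11. By Lemma 10 and Jensen's inequality, every $\mathsf E_P\Omega$ lies in $[0,1]$ and $\sum_P\mu(P)\mathsf E_P\Omega\ge\varepsilon_1^q$. Cells of measure below $p_0$ have total measure at most $\gamma$, and all others have $\mathsf E_PG_P\ge1/2$. Therefore
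$$\sum_{P\in\mathcal P}\mu(P)\,\mathsf E_P[G_P\Omega]\ge\tfrac12(\varepsilon_1^q-\gamma)-\gamma=\varepsilon_1^q/4.$$
Take $c=\varepsilon_1^q/4$. ∎

We can now prove Theorem 4. We use the matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3, applied to dilations). It states that independent centered $N_1\times N_2$ matrices $Y_1,\dots,Y_s$ of norm at most $2R$ satisfy
$$\mathsf P\Big(\Big\|\frac1s\sum_jY_j\Big\|\ge t\Big)\le(N_1+N_2)\,e^{-st^2/(32R^2)}.$$

Let $\sigma^*$ attain $\mathrm{OPT}(\beta)$, and let $y_l^*$ be the indicator of its label $l$. The test matrices have polynomial size. Thus $s=O(R^2\log n)$ ensures that, with probability at least $0.9$, every $M(y_l^*)$ is within $c/4$ of its sample average.

When $\hat\sigma$ agrees with $\sigma^*$, the convex program in Step 3 is then feasible. Any solution satisfies $\|M(y_l-y_l^*)\|<c$ for every test and label. Extend val multilinearly to fractional labelings, so that it is a sum of $k^m$ forms $T_b$. Replacing $y^*$ by $y$ in one mode at a time, Definition 3 gives
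$$\mathrm{val}(y)\ge\mathrm{OPT}(\beta)-mk^m\varepsilon_1=\mathrm{OPT}(\beta)-\varepsilon/2.$$

Label the vertices independently according to $y$. The expected value is $\mathrm{val}(y)$, because each tuple has distinct vertices. Also $\mathsf E\|\mathrm{freq}-\beta\|_2^2\le1/n$. For large $n$, the output therefore satisfies
$$\mathrm{val}(\sigma)-2\varepsilon^{-2}\|\mathrm{freq}(\sigma)-\beta\|_2^2\ge\mathrm{OPT}(\beta)-\varepsilon.$$
Since values lie in $[0,1]$, this implies both conclusions.

The running time is $k^{O(s)}n^{O(1)}$, with $s=O(n^{2\eta/3}\log n)$ in case (a) and $s=O(\log n)$ in case (b). ∎

## 5. Concluding Remarks

The exponent $m/2$ enters normalized associativity because it makes the cluster indicators orthonormal. Theorem 4 and Proposition 6 show that it is also a computational threshold. Any constant improvement in the exponent of the block bound gives a subexponential approximation scheme for a fixed number of parts.

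The constants in the proof are enormous, and Algorithm 1 is not meant for practical use. We do not know whether diffuseness with constant $C$ already gives a polynomial or quasi-polynomial scheme. We also do not know whether $n^{-\delta}$ in the operator-norm hypothesis can be replaced by a small constant.

## Appendix A. Remaining Proofs

### A.1. Proof of Lemma 7

Averaging $\pi$ with the uniform distribution multiplies $C$ by at most $2^m$, so assume $\pi\ge1/(2n)$. Put $\nu=\mu(\cdot\mid P)$.

For a distribution $\rho\ll\nu$, let $j_i(x)=\max\{0,\lceil\log(\rho_i(x)/\pi(x))\rceil\}$. This function takes $O(\log n)$ values, and $\pi(j_i=j)\le\exp(1-j)$. Summing the diffuseness bound over products of level sets gives
$$\mathsf E_\nu\exp\Big(\theta\sum_ij_i(e_i)\Big)\le\frac C{\mu(P)}\,O(\log n)^m=\exp(\xi).$$
By the variational inequality for relative entropy,
$$\theta\sum_i\mathrm{KL}(\rho_i\|\pi)\le\theta\,\mathsf E_\rho\sum_ij_i(e_i)\le\mathrm{KL}(\rho\|\nu)+\xi.$$
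Take $\rho$ to be the law of $e$ given $U$, and average over $U$. The right side becomes $I(e;U)+\xi$, while $\mathsf E\,\mathrm{KL}(\rho_i\|\pi)\ge I(e_i;U)$. ∎

### A.2. Proof of Lemma 8

**Patterns.** A *pattern of type $i$* is a finite set of legs in the infinite full branch of type $i$. We define four operations on patterns.

- $I(a)=I(X;X_a)$.
- For $a,a'$ of the same type, grow two conditionally independent branches from one root vertex. Then $J(a,a')$ is the mutual information between $X_a$ in the first and $X_{a'}$ in the second.
- For $a=(a_1,\dots,a_m)$, with $a_i$ of type $i$, grow conditionally independent branches from the coordinates of $e\sim\nu$. Let $U_i$ be the vertices on $a_i$, and $U=(U_1,\dots,U_m)$. Then $Q(a)=\sum_iH(U_i)-H(U)$.
- $\Phi_i(a)$ is the pattern of type $i$ obtained by placing $a_j$ in the child branch of type $j$, for each $j\ne i$.

The form $J$ is symmetric and nonnegative on patterns. Also $J(a,\emptyset)=0$ and $J(a,\{\text{root}\})=I(a)\le\log n$. The chain rule gives
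$$Q(a)=J(a_i,\Phi_i(a))+(\text{a term not depending on }a_i).\tag{5}$$
Conditional independence gives
$$I(e;U)=\sum_iI(a_i)-Q(a),\qquad I(e_i;U)=I(a_i)+I(\Phi_i(a))-J(a_i,\Phi_i(a)).$$
By (4), $(2\theta-1)\sum_iI(e_i;U)\le2I(e;U)-\sum_iI(e_i;U)+2\xi$. Since $I(e_1;U)\ge I(\Phi_1(a))$, we obtain
$$(2\theta-1)I(\Phi_1(a))\le\sum_i\Big[I(a_i)-I(\Phi_i(a))+J(a_i,\Phi_i(a))\Big]-2Q(a)+2\xi.\tag{6}$$

A *message* is a finitely supported distribution on patterns. Extend $I,J,Q,\Phi_i$ multilinearly to formal combinations of patterns. Averaging over independent patterns shows that (5) and (6) hold for messages.

**Order.** Write $a\succeq a'$ if every leg of $a'$ equals or lies below a leg of $a$. Messages are ordered if they have a coupling that is ordered. Mixtures and the maps $\Phi_i$ preserve this order.

If $a\succeq a'$ and $Y$ is observed in a second branch from the root, then $Y,X,X_a,X_{a'}$ is a Markov chain. Hence
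$$0\le I(Y;X_a)-I(Y;X_{a'})=I(Y;X_a\mid X_{a'})\le I(X;X_a\mid X_{a'})=I(a)-I(a').$$
Define the seminorm $\|h\|=\sup_{a''}|J(h,a'')|$, with the supremum over patterns. For messages, we have shown that
$$a\succeq a'\quad\Longrightarrow\quad\|a-a'\|=I(a)-I(a').\tag{7}$$

**The coupled recursion.** Define messages $a_i^t(s)$ for $s\in\mathbb R$ and $t=0,\dots,d$, where $d=L^2$. For $s<0$ the message is always $\{\text{root}\}$, and for $s>L$ it is always $\emptyset$. For $s\in[0,L]$, put $a_i^0(s)=\{\text{root}\}$ and $a_i^{t+1}(s)=c_i^t(s)$, where for all real $s$
$$w_i^t(s)=\int_s^{s+1}a_i^t(y)\,dy,\qquad p_i^t(s)=\Phi_i(w^t(s)),\qquad c_i^t(s)=\int_{s-1}^sp_i^t(y)\,dy.$$
By induction, all these messages decrease in both $s$ and $t$. They take values in a finite-dimensional space, and $w_i^t,c_i^t$ are Lipschitz in $s$.

Put $\tau=(m\log n)/L$. The quantity $\sum_i\int_0^LI(a_i^t(s))\,ds$ decreases in $t$ and lies in $[0,mL\log n]$. By (7), some $t<d$ satisfies
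$$\sum_i\int_0^L\|a_i^t(s)-c_i^t(s)\|\,ds\le\tau.\tag{8}$$
Fix this $t$ and omit it from the notation.

Divide $[0,L/2]$ into $L/4$ intervals of length $2$. On one of them, say $[z-1,z+1]$, the function $\sum_iI(p_i(s))$ drops by at most $4\tau$. Write $\bar p_i=p_i(z)$. By (7), for $s\in[z,z+1]$ both $p_i(s)$ and $c_i(s)$ are within $4\tau$ of $\bar p_i$. With (8), this gives
$$\|w_i(z)-\bar p_i\|\le\int_z^{z+1}\|a_i(s)-\bar p_i\|\,ds\le5\tau.\tag{9}$$

**The potential identity.** The derivative $w_i'(s)=a_i(s+1)-a_i(s)$ has total mass zero. By (5), for almost every $s$,
$$\frac d{ds}Q(w(s))=\sum_iJ\big(a_i(s+1)-a_i(s),\,p_i(s)\big).$$
Integrate over $[z,L]$ and shift the variable in the first term. Since $Q(w(L))=0$ and $a_i(s)=\emptyset$ for $s>L$,
$$Q(w(z))=\sum_i\bigg[\int_z^{z+1}J(a_i(s),p_i(s))\,ds+\int_{z+1}^LJ\big(a_i(s),\,p_i(s)-p_i(s-1)\big)\,ds\bigg].$$

The first integral equals $J(\bar p_i,\bar p_i)+O(\tau)$ by (9). In the second, $p_i(s)-p_i(s-1)=c_i'(s)$, and by (8) replacing $a_i$ with $c_i$ costs at most $2\tau$. By symmetry of $J$,
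$$\int_{z+1}^LJ(c_i,c_i')\,ds=\tfrac12J\big(c_i(L),c_i(L)\big)-\tfrac12J\big(c_i(z+1),c_i(z+1)\big)\ge-\tfrac12J(\bar p_i,\bar p_i)-O(\tau).$$
Consequently
$$2Q(w(z))\ge\sum_iJ(\bar p_i,\bar p_i)-O(m\tau).$$

Now apply (6) to $w(z)$. By (9), the $i$th bracket equals $J(\bar p_i,\bar p_i)+O(\tau)$. These terms cancel against $2Q(w(z))$, leaving $(2\theta-1)I(\bar p_1)\le O(m\tau)+2\xi$. Since $a_1^d(L/2)\preceq a_1^{t+1}(z+1)=c_1(z+1)\preceq\bar p_1$, we conclude that
$$I\big(a_1^d(L/2)\big)\le\frac{O(m\tau)+2\xi}{2\theta-1}.\tag{10}$$

**The splitting.** Give random positions to the full branch of type $1$ and depth $d$, independently of the configuration. The root has position $L/2$. A node's position is that of the leg above it minus a uniform variable on $[0,1]$. Each leg below a node has the node's position plus a uniform variable on $[0,1]$. All these variables are independent.

Follow each path from the root until a leg first has position outside $[0,L]$, or until depth $d$. Let $A^*$ consist of the stopping legs with position at most $L$, and $B^*$ of those with position at least $0$. Unfolding the recursion shows that $A^*$ has law $a_1^d(L/2)$. Replacing every uniform variable $\omega$ by $1-\omega$ reflects the leg positions about $L/2$, so $B^*$ has the same law.

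Let $A$ be the set of leaves at or below a leg of $A^*$, and let $B$ be the remaining leaves. Then $A\preceq A^*$ and $B\preceq B^*$. The expectation of $I(A)+I(B)$ is thus at most twice the bound (10), and some choice of positions attains this. Other root types are handled in the same way. ∎

### A.3. Proof of Lemma 9

We have $\mathsf E\log\Lambda_A=I(X;X_A)$. The negative part of $\log\Lambda_A$ has mean at most $\mathsf E[1/\Lambda_A]\le1$. Markov's inequality therefore gives, for $\eta_0>0$,
$$\mathsf P_P\big(\max(\Lambda_A,\Lambda_B)>n^{\eta_0}\big)\le\frac{I(X;X_A)+I(X;X_B)+2}{\eta_0\log n}.\tag{11}$$
By Lemma 7, $\xi\le(\kappa+o(1))\log n$ in case (a) and $\xi=o(\log n)$ in case (b). Given $\omega>0$, Lemma 8 makes (11) at most $\omega$ once $L$ is large, $\kappa$ is small and $n$ is large. Only the required size of $n$ depends on $p_0$. Taking $\eta_0=\eta/3$ and $\omega=1/2$ proves case (a).

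In case (b), take $\eta_0=\delta/m$ and $\omega=1/(8m)$, and add one level, so that $D=L^2+1$. Let the root have type $1$, and let $e$ be the tuple at the top node. Split the leaves of child branch $j$ into $A_j,B_j$ as above, with likelihood ratios taken relative to its own root $e_j$. Put $A=\bigcup_jA_j$ and $B=\bigcup_jB_j$.

Let $\pi$ witness upper regularity, and put $\nu=\mu(\cdot\mid P)$. Call a configuration *exceptional* if some $\Lambda_{A_j}$ or $\Lambda_{B_j}$ exceeds $n^{\delta/m}$, or if $\nu_j(e_j)<\omega\pi(e_j)$ for some $j\in[m]$. This has probability at most $2m\omega=1/4$.

For a value $u=(u_2,\dots,u_m)$ of $(X_{A_2},\dots,X_{A_m})$, define
$$h_1(x)=\mathbf 1_{\{\Lambda_A(x,u)>R\}},\qquad h_j(x)=\Lambda_{A_j}(x,u_j)\,\mathbf 1_{\{\Lambda_{A_j}(x,u_j)\le n^{\delta/m}\}}\quad(j\ge2).$$
For every $j\in[m]$, reset $h_j(x)$ to zero where $\nu_j(x)<\omega\pi(x)$. A likelihood ratio has mean at most $1$ in $x$ under the corresponding marginal. Hence $\mathsf E_\pi h_1\le1/(\omega R)$, and $\mathsf E_\pi h_j\le1/\omega$ for $j\ge2$.

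The pair $(e,u)$ has probability $\nu(e)\prod_{j\ge2}\mathsf P(X_{A_j}=u_j)\Lambda_{A_j}(e_j,u_j)$. The probability of a nonexceptional configuration with $\Lambda_A>R$ is therefore at most the average of $\mathsf E_\nu\prod_jh_j(e_j)$ over independent $u_2,\dots,u_m$. Writing each $h_j$ as an integral of indicators of its level sets, upper regularity gives
$$\mathsf E_\nu\prod_jh_j(e_j)\le\frac1{p_0}\Big(\frac C{\omega^mR}+n^{-\delta}n^{\delta(m-1)/m}\Big).$$
For $R=16C/(p_0\omega^m)$ and large $n$, this is at most $1/8$. The same bound holds for $B$, so the total failure probability is at most $1/2$. ∎

### A.4. Proof of Lemma 10

For the branch with one node, $\mathsf E\Omega=\mathsf E_\nu\,b(e)\prod_if_i(e_i)$.

Given any branch and a leaf $\ell$ of type $j$, write $\mathsf E\Omega=\mathsf E_{\nu_j}[f_jh]$, where $h$ is the conditional expectation of all the other factors given $X_\ell$. Glue two copies of the tree along $\ell$. Keep the root of the first copy, so that the root of the second becomes a leaf of type $1$. The copies are independent given $X_\ell$, so the new branch has expected weight $\mathsf E_{\nu_j}h^2\ge(\mathsf E\Omega)^2$.

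Repeat this at leaves of depth less than $D$. Each step places a node below one of the finitely many positions of depth less than $D$, so the process ends after some number $r\ge1$ of steps. Take $q=2^r$. ∎

### A.5. Proof of Lemma 11

Let $\mathcal T$ have $N$ nodes, and put $\zeta=\gamma/(3N+4)$. Starting from the trivial partition $\mathcal P_0$, we refine each cell $P$ of $\mathcal P_t$ to obtain $\mathcal P_{t+1}$.

**The refinement.** Let $v$ be a node whose upper leg has type $i$. Let $O_v$ consist of the vertex on that leg and the tuples at all nodes other than $v$ and its descendants. Given that this vertex is $x$, the variables $O_v$ and $e_v$ are independent under $\mathsf P_P$.

For each $x$, the kernel $\mathsf E_P[G_P\mid O_v,e_v]$ thus defines an operator $\mathcal K_{v,x}$ from $L^2(e_v\mid x)$ to $L^2(O_v\mid x)$. The kernel lies in $[0,1]$, so its squared singular values sum to at most $1$. At most $\zeta^{-2}$ singular values are at least $\zeta$, and the corresponding unit right singular functions are bounded by $1/\zeta$.

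For each $e\in P$ and each $v$, record the values at $e$ of these functions for $x=e_i$, padded with zeros to a fixed length. Also record $\mathsf E_P[G_P\mid X=e_1]$. Round every record to a multiple of $\zeta$, and split $P$ according to the rounded records. The number of subcells is bounded in terms of $N$ and $\zeta$.

Let $\Pi_v^t$ denote conditional expectation under $\mu$ given $e_i$ and the cell of $\mathcal P_t$. We claim that, for $P\in\mathcal P_t$, $|r|\le2$ and $|h|\le1$,
$$\big|\mathsf E_P[G_P\,h(O_v)\,r(e_v)]\big|\le\mathsf E_{\mu(\cdot\mid P)}|\Pi_v^{t+1}r|+3\zeta.\tag{12}$$
The component $\Pi_v^{t+1}r$ contributes at most the first term. For each $x$, the remainder $r^\circ=r-\Pi_v^{t+1}r$ has norm at most $2$ in $L^2(e_v\mid x)$ and is orthogonal to the rounded singular functions. Its inner product with each recorded singular function is thus at most $2\zeta$ in absolute value. The large and small singular values each contribute at most $4\zeta^2$ to $\|\mathcal K_{v,x}r^\circ\|^2$. This proves (12).

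**Removing the nodes.** Fix $b,f_1,\dots,f_m$. Define functions of a tuple $e$, from the leaves upward. For a leaf $\ell$ of type $j$, put $g_\ell^t(e)=f_j(e_j)$. For a node $v$ with upper leg $\ell$, put
$$u_v^t=b\prod_{\ell'\text{ directly below }v}g_{\ell'}^t,\qquad g_\ell^t=\Pi_v^tu_v^t.$$
Add an index $*$ with $u_*^t(e)=f_1(e_1)g_{\rm root}^t(e)$, and let $\Pi_*^t$ condition on the cell alone.

All these functions are bounded by $1$. On a cell $P\in\mathcal P_t$, the function $g_\ell^t$ depends only on the coordinate of the type of $\ell$. By the Markov property, $\Pi_*^tu_*^t=\mathsf E_P\Omega$ on $P$.

In $\mathsf E_P[G_P\Omega]$, process the nodes from the bottom upward, replacing $u_v^t(e_v)$ by $(\Pi_v^tu_v^t)(e_v)$. At each step the factors other than $G_P$ and $u_v^t(e_v)$ are functions of $O_v$. So (12) applies with $r=u_v^t-\Pi_v^tu_v^t$.

This leaves the expectation of $G_P$ times $u_*^t$, a function of the root vertex. Replace that function by its mean. Since $\mathsf E_P[G_P\mid X]$ is within $\zeta$ of a constant on each subcell, the error again obeys the bound (12). Writing $\Delta_v^t=\Pi_v^{t+1}-\Pi_v^t$ and using $L^2(\mu)$ norms,
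$$\sum_{P\in\mathcal P_t}\mu(P)\big|\mathsf E_P[G_P\Omega]-\mathsf E_PG_P\,\mathsf E_P\Omega\big|\le\sum_v\|\Delta_v^tu_v^t\|+3(N+1)\zeta,\tag{13}$$
where the sum includes $*$.

**Choosing the time.** Call a sequence of functions *negligible* if the average of its norms over $t<T$ tends to zero as $T\to\infty$, at a rate depending only on $\mathcal T$. We show, from the leaves upward, that both $u_v^{t+1}-u_v^t$ and $\Delta_v^tu_v^t$ are negligible.

Suppose the first sequence has average norm $\epsilon_T$. Divide the times into blocks of length $B$, the last possibly shorter. The $\Delta_v^t$ are mutually orthogonal projections. For a block starting at $t_0$, Cauchy–Schwarz therefore gives $\sum_t\|\Delta_v^tu_v^{t_0}\|\le\sqrt B$. Comparing $u_v^t$ with $u_v^{t_0}$ within each block yields
$$\frac1T\sum_{t<T}\|\Delta_v^tu_v^t\|\le\frac1{\sqrt B}+\frac{\sqrt B}T+B\epsilon_T.$$
Letting $T\to\infty$ and then $B\to\infty$ shows that the second sequence is negligible whenever the first is.

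For the upper leg $\ell$ of $v$,
$$\|g_\ell^{t+1}-g_\ell^t\|\le\|u_v^{t+1}-u_v^t\|+\|\Delta_v^tu_v^t\|,$$
and at a leaf this difference is zero. Finally, $\|u_v^{t+1}-u_v^t\|$ is at most the sum of these differences over the factors of $u_v^t$. This completes the induction.

Thus there is $T=T(\mathcal T,\gamma)$ such that, for any $b,f_1,\dots,f_m$, some $t<T$ has $\sum_v\|\Delta_v^tu_v^t\|\le\zeta$. For this $t$, the bound (13) is at most $\gamma$. The partitions $\mathcal P_0,\dots,\mathcal P_{T-1}$ have the required properties, and they are computed by polynomially many singular value decompositions. ∎

### A.6. Proof of Corollary 5

Divide both objectives by $\mathrm{Assoc}(\mathcal V)/n^{m/2}$. We may assume $\theta\le1$.

**Normalized associativity.** The objective becomes $\sum_j\mu(\mathcal V_j^m)/\alpha_j^{m/2}$, where $\alpha_j=|\mathcal V_j|/n$. Its optimum $\mathrm{OPT}$ is at least $1$. A cluster of density below $\alpha_0$ contributes at most $C\alpha_0^{m(\theta-1/2)}$.

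Use an extra label for unassigned vertices. For each frequency vector $\beta$, pay $(\alpha_0/\beta_j)^{m/2}$ to a tuple inside cluster $j$ if $\beta_j\ge\alpha_0$, and pay zero otherwise. Apply Theorem 4 with accuracy $\varepsilon'$. For the frequencies of an optimal clustering, the output has objective at least
$$(1+\varepsilon'/\alpha_0)^{-m/2}\Big(\mathrm{OPT}-kC\alpha_0^{m(\theta-1/2)}-\varepsilon'\alpha_0^{-m/2}\Big).$$
Choose $\alpha_0$ and then $\varepsilon'$ small, and return the best clustering found.

**The trace.** Put $F=\sqrt nZ$. The objective becomes $\Gamma(F)=\sum_j\mathsf E_\mu\prod_iF_{e_ij}$. Call $F$ *admissible* if its Gram matrix $F^TF/n$ is at most $I$. Integrating the diffuseness bound over level sets gives
$$\mathsf E_\mu\prod_i|h_i(e_i)|\le C\prod_i\int_0^\infty\pi(|h_i|>t)^\theta\,dt.$$
If $\mathsf E_\pi h^2\le4$ and $h$ has support of density $\alpha$, its integral is at most $\int_0^\infty\min(\alpha,4t^{-2})^\theta dt=O(\alpha^{\theta-1/2})$. Hence, among admissible matrices, changing $\alpha n$ rows changes $\Gamma$ by $O(\alpha^{\theta-1/2})$. Changing each entry by at most $\alpha$ changes $\Gamma$ by $O(\alpha)$.

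Any admissible matrix can be given Gram matrix $I$ at cost $o(1)$. Zero $k$ rows, let $S$ be the resulting Gram matrix, and fill those rows with $\sqrt{n(I-S)}$. Applying this to the matrix with one all-ones column and other columns zero shows that the optimum is at least $1-o(1)$.

Now take an optimal $F$. Zero its rows of norm above a large constant $M$, of which there are at most $kn/M^2$. Scale by $1-\alpha$ and round to a sufficiently fine constant grid. The loss in $\Gamma$ can be made arbitrarily small, the Gram matrix is at most $(1-\alpha/2)I$, and the rows come from a constant-size set.

Treat this set as the labels. After affine rescaling, $\Gamma$ has the form (1), and the Gram matrix is linear in the label frequencies. For the correct frequencies, Theorem 4 with small enough accuracy returns an admissible matrix of nearly the same value. Try all frequencies and complete the best admissible output as above. ∎

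### A.7. Proofs of Proposition 6 and Example 1

**Proposition 6.** For some $\varepsilon>0$, it is NP-hard to approximate the maximum fraction of cut edges in a cubic graph within $\varepsilon$ (Alimonti & Kann, 2000).

Given a cubic graph, draw a random edge, add $m-2$ other distinct random vertices, and order the $m$ vertices randomly. Let $\mu$ be the resulting law. Let $\phi_e$ be the conditional probability, given $e$, that the labels cut the graph edge. Then $\mathrm{val}(\sigma)$ is the fraction of edges cut.

By regularity, the ordered endpoints lie in sets of densities $\alpha,\alpha'$ with probability at most $\min(\alpha,\alpha')\le\sqrt{\alpha\alpha'}$. For large $n$, the other vertices lie in given sets with conditional probability at most twice the product of their densities. So $\mu$ is $(\frac12,2)$-diffuse. ∎

**Example 1.** Chernoff and union bounds show that the following hold with high probability:

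- The total weight is $\Omega(\rho n^m)$.
- Every set of $m-1$ vertices lies in $O(\rho n+\log n)$ edges.
- Every block with side lengths $s_1\ge\dots\ge s_m\ge1$ has weight $O(\rho\prod_is_i+s_1\log n)$. Here the union is over at most $n^{ms_1}$ blocks of each shape.

If $\rho\prod_is_i$ dominates in the last bound, the first term of (3) covers the block. Otherwise its weight is at most a constant times
$$\min\big\{s_1\log n,\ s_2\cdots s_m(\rho n+\log n)\big\}\le\log n\,\sqrt{1+\rho n}\,\prod_is_i^{1/2}.$$
Since $1+\rho n\le2\rho n^{m/2}$, dividing by the total weight gives $O(n^{-\delta/2}\log n)\prod_i\alpha_i^{1/2}$. For large $n$ this is at most $n^{-\delta/3}\prod_i\alpha_i^{1/2}$. ∎
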